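# A Short Proof of a Corrected Convergence Theorem for an Inertial Subgradient Extragradient Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali and Alasan recently stated that an inertial subgradient extragradient algorithm converges strongly to a common solution of equilibrium, fixed point and inclusion problems in a reflexive Banach space. Two examples show that the statement is false as printed. With the data defined wherever the algorithm evaluates them, we prove it under two further conditions on which the original argument already relies. One relaxation parameter must stay away from 1, and the forward-backward maps must be Bregman quasi-nonexpansive with respect to the solutions and have demiclosed residuals. The second condition is automatic for the squared norm of a Hilbert space, and also when the two operators of each inclusion share a zero. The proof is self-contained and rests on one identity for Bregman means. It uses no gauge function, no convexity of the solution set and no division into monotone and non-monotone cases.

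2020 *Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Bregman distance, Equilibrium problem, Halpern iteration, Bregman demigeneralized mapping, Forward-backward map.

## 1. Introduction

Let $X$ be a real reflexive Banach space, $C\subset X$ a nonempty closed convex set, and $f:X\to\mathbb R$ a strongly coercive Legendre function with conjugate $f^*$. The Bregman distance of $f$ is
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
We write $F(U)$ for the fixed point set of a map $U$. We call $I-U$ *demiclosed at zero* if $x_n\rightharpoonup p$ and $x_n-Ux_n\to0$ imply $p\in F(U)$. Three problems are considered together.

The first is to solve $0\in Bx+\lambda Mx$, where $\lambda>0$, $M:X\to2^{X^*}$ is maximal monotone, and $B:X\to X^*$ is *Bregman inverse strongly monotone*:
$$\langle Bx-By,\,B^fx-B^fy\rangle\ge0\quad(x,y\in X),\qquad B^f:=\nabla f^*\circ(\nabla f-B).\tag{1.1}$$
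A set-valued $B$ with this property has at most one value at each point, as the case $x=y$ shows. The solutions are the fixed points of the *forward-backward map* $\mathrm{Res}^f_{\lambda M}\circ B^f$, where $\mathrm{Res}^f_{\lambda M}=(\nabla f+\lambda M)^{-1}\circ\nabla f$. Bùi and Combettes [6] studied such maps under a different hypothesis on $B$.

The second is the equilibrium problem for a bifunction $g$, with solution set
$$EP(g,C)=\{x\in C: g(x,w)\ge0\text{ for all }w\in C\}.$$
Hieu [11] treated it by combining Halpern's iteration [10] with the subgradient extragradient method of Censor, Gibali and Reich [8]. Yang and Liu [20] used self-adaptive step sizes, and Bokodisa, Jolaoso and Aphane [5] worked with Bregman distances.

The third is to find a fixed point of a *$(k,0)$-Bregman demigeneralized* map. This is a map $S:E\to X$, with $E\subset X$ and $F(S)\neq\emptyset$, such that
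$$\langle\nabla f(x)-\nabla f(Sx),\,x-q\rangle\ge(1-k)D(x,Sx)\qquad(x\in E,\ q\in F(S)).\tag{1.2}$$

Ali and Alasan [1, Theorem 3.4] stated that algorithm (3.1) below converges strongly to a common solution of finitely many problems of these three kinds. Their argument follows the usual pattern for Halpern iterations, of which Aoyama, Kimura and Kohsaka [2] give an abstract form for $f=\|\cdot\|^2$. One estimates averages by uniform convexity, invokes the variational characterization of the projection onto the solution set, and separates two cases using the lemmas of Maingé [12] and Xu [19]. Saejung and Yotkaew [18] packaged the last stage as a lemma on real sequences.

The purpose of this paper is to give a simpler proof. The statement must first be corrected, because it is false as printed (Section 5). After settling the domains and indices in the algorithm (Remark 3.1), we add two hypotheses: $\limsup\alpha_n<1$, and condition (R) of Section 3 on the forward-backward maps. The proof in [1] uses both, and neither can be deleted. We keep the full generality of $X$ and $f$, and we identify the limit.

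The idea is to regard $x_{n+1}$ as a single Bregman mean of the anchor $v$ and the points computed in step $n$. An exact identity for this mean then measures both the spread of those points and the distance from $x_{n+1}$ to $v$. The identity is the bias-variance decomposition known in statistics; see Pfau [13, Theorem 2.3].

## 2. Preliminaries

As in [1], the strongly coercive Legendre function $f$ is assumed throughout to be bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Thus $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and every nonempty bounded set $Q$ satisfies
$$\sup_{y\in Q,\ \|h\|\le t}D(y+h,y)=o(t)\quad(t\downarrow0),\qquad \inf_{x\in Q,\ \|h\|=t}D(x+h,x)>0\quad(t>0).\tag{2.1}$$
The function $f$ is strictly convex and is Lipschitz on bounded sets. Its gradient is a bijection $X\to X^*$ with inverse $\nabla f^*$ [3], and the resolvents above are single-valued and everywhere defined [4].

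Expanding the definition of $D$ gives the three point identity [9]
$$D(w,x)=D(w,y)+D(y,x)+\langle\nabla f(y)-\nabla f(x),\,w-y\rangle.\tag{2.2}$$
The next two lemmas are known (see [13] and [7, 15], respectively). We include their proofs.

**Lemma 2.1.** *Let $\nabla f(x)=\sum_k t_k\nabla f(p_k)$ be a finite convex combination. Then, for all $w\in X$,*
$$D(w,x)+\sum_k t_kD(x,p_k)=\sum_k t_kD(w,p_k).$$
*In particular, $D(w,x)\le\sum_k t_kD(w,p_k)$.*

*Proof.* By (2.2), $D(w,p_k)=D(w,x)+D(x,p_k)+\langle\nabla f(x)-\nabla f(p_k),w-x\rangle$. The last terms cancel on averaging over $k$. □

**Lemma 2.2.**

(i) *For each $w\in X$, the sublevel sets of $D(w,\cdot)$ are bounded.*

(ii) *Let $\{x_n\}$ be bounded. Then $D(y_n,x_n)\to0$ if and only if $y_n-x_n\to0$. In that case $\nabla f(x_n)-\nabla f(y_n)\to0$, and $D(w,x_n)-D(w,y_n)\to0$ for every $w\in X$.*

*Proof.* Put $w=y+h$ in (2.2) and use $D(y+h,x)\ge0$. This gives
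$$t\,\|\nabla f(x)-\nabla f(y)\|\le D(y,x)+\sup_{\|h\|\le t}D(y+h,y)\qquad(t>0).\tag{2.3}$$

(i) By (2.3) with $y=w$ and $t=1$, the gradient is bounded on each sublevel set. Since $f(x)\le f(w)+\|\nabla f(x)\|\,\|x-w\|$, strong coercivity bounds the set itself.

(ii) The convex function $D(\cdot,x)\geq 0$ vanishes at $x$, so the infimum in (2.1) is unchanged if taken over $\|h\|\ge t$. This proves "only if". The converse holds because $f$ is Lipschitz on bounded sets. For the gradients, apply (2.3) to $x_n,y_n$, divide by $t$, let $n\to\infty$ and then let $t\downarrow0$. The last assertion now follows from (2.2). □

## 3. Main Results

Let $1\le i\le N$, $1\le j\le m$ and $1\le s\le\overline N$. We are given bifunctions $g_i:X\times X\to\mathbb R$, maps $S_j:E\to X$, and forward-backward maps $R_s=\mathrm{Res}^f_{\lambda M_s}\circ B_s^f$. Each $g=g_i$ is assumed to satisfy the following conditions.

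- **(P1)** For $x,y\in C$, $g(x,y)\ge0$ implies $g(y,x)\le0$.
- **(P2)** There are $c_1,c_2>0$, which we take independent of $i$, such that $g(x,z)-g(x,y)-g(y,z)\le c_1D(y,x)+c_2D(z,y)$ for $y\in C$ and $x,z\in X$.
- **(P3)** For $w\in C$, $g(\cdot,w)$ is weakly sequentially upper semicontinuous on $C$.
- **(P4)** For $x\in X$, $g(x,\cdot)$ is convex and lower semicontinuous.

Given $v,x_0,x_1\in X$, $\lambda_1>0$ and $\mu\in(0,1)$, the algorithm of [1] is
$$
\begin{cases}
\theta_n=\nabla f^*\big((1-\sigma_n)\nabla f(x_n)+\sigma_n\nabla f(x_{n-1})\big),\\[2pt]
y_n^i=\arg\min_{y\in C}\{\lambda_ng_i(\theta_n,y)+D(y,\theta_n)\},\\[2pt]
\Gamma_{n,i}=\{z\in X:\langle\nabla f(\theta_n)-\lambda_n\omega_n^i-\nabla f(y_n^i),\,z-y_n^i\rangle\le0\},\\[2pt]
u_n^i=\arg\min_{y\in\Gamma_{n,i}}\{\lambda_ng_i(y_n^i,y)+D(y,\theta_n)\},\\[2pt]
\bar u_n=u_n^{i_n},\quad i_n\in\arg\max_iD(u_n^i,\theta_n),\\[2pt]
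z_n=\nabla f^*\big(\alpha_n\nabla f(\bar u_n)+\frac{1-\alpha_n}{m}\sum_j\nabla f(S_j\bar u_n)\big),\\[2pt]
r_n=\nabla f^*\big(\beta_n\nabla f(\bar u_n)+\gamma_n\nabla f(\theta_n)+\eta_n\nabla f(z_n)+\sum_s\delta_{n,s}\nabla f(R_sz_n)\big),\\[2pt]
x_{n+1}=\nabla f^*\big(\mu_n\nabla f(v)+(1-\mu_n)\nabla f(r_n)\big).
\end{cases}\tag{3.1}
$$
Here $\omega_n^i$ is a subgradient of $g_i(\theta_n,\cdot)$ at $y_n^i$ for which $C\subset\Gamma_{n,i}$. The minimizers exist because the objectives are continuous, strictly convex and coercive. The existence of $\omega_n^i$ is exactly the optimality condition for $y_n^i$. With
$$\kappa_{n,i}=g_i(\theta_n,u_n^i)-g_i(\theta_n,y_n^i)-g_i(y_n^i,u_n^i),\qquad e_{n,i}=D(y_n^i,\theta_n)+D(u_n^i,y_n^i),$$
the step size is updated by
$$\lambda_{n+1}=\min\big(\{\lambda_n\}\cup\{\mu e_{n,i}/\kappa_{n,i}:\kappa_{n,i}>0\}\big).$$

The parameters satisfy:

- **(S1)** $\mu_n\in(0,1)$, $\mu_n\to0$ and $\sum\mu_n=\infty$.
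- **(S2)** $\beta_n,\gamma_n,\eta_n,\delta_{n,s}\ge\gamma>0$ and $\beta_n+\gamma_n+\eta_n+\sum_s\delta_{n,s}=1$.
- **(S3)** $\alpha_n\ge0$ and $\limsup\alpha_n<1$.
- **(S4)** $\sigma_n\ge0$ and $\sigma_n=o(\mu_n)$.

Finally, put
$$\Omega=\bigcap_sF(R_s)\cap\bigcap_jF(S_j)\cap\bigcap_iEP(g_i,C).$$
Our condition on the forward-backward maps is:

- **(R)** For each $s$, $D(q,R_sx)\le D(q,x)$ for all $q\in\Omega$ and $x\in X$, and $I-R_s$ is demiclosed at zero.

**Remark 3.1.** This setting differs from the text of [1] as follows.

(i) *Domains.* The points $\theta_n$ and $u_n^i$ need not lie in $C$. Nevertheless, [1] evaluates $g_i$ at them, applies (P2) to $(\theta_n,y_n^i,u_n^i)$, and evaluates $S_j$ at $\bar u_n$. We have stated (P2) and (P4) so that these uses are legitimate. The domain $E$ may be any set containing all the $\bar u_n$, so $E=C$ is allowed whenever that choice makes sense.

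(ii) *Indices.* The printed formulas for $z_n$ and $\lambda_{n+1}$ contain a free index, $j$ and $i$ respectively, and are used for all its values at once. We average over $j$ and minimize over $i$. A sequence satisfying the printed formulas for all indices also satisfies ours.

(iii) *Added hypotheses.* The printed (S3) allows $\alpha_n=1$, but the derivation of [1, (3.29)] needs $\limsup\alpha_n<1$. The inequality in (R) is taken in [1] from a stronger one, quoted there as Lemma 2.7, which Example 5.2 refutes. The demiclosedness in (R) is used there when passing to the weak limit in [1, (3.28)].

(iv) *Dropped hypotheses.* We do not need monotonicity or joint weak continuity of $g_i$, condition (P5) of [1], or a positive lower bound on $\alpha_n$.

The next two lemmas are the customary extragradient estimates; compare [1, 5, 20].

**Lemma 3.2.** *The sequence $\{\lambda_n\}$ is nonincreasing and has a positive limit.*

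*Proof.* By (P2), $\kappa_{n,i}\le ce_{n,i}$ with $c=\max\{c_1,c_2\}$. Induction gives $\lambda_n\ge\lambda_{n+1}\ge\min\{\lambda_1,\mu/c\}$. □

**Lemma 3.3.** *For all large $n$, all $i$ and all $w\in C$,*
$$\tfrac{1-\mu}{2}\,D(y_n^i,\theta_n)-\lambda_ng_i(y_n^i,w)\le D(w,\theta_n)-D(w,u_n^i).\tag{3.2}$$

*Proof.* We omit the indices except on $\lambda_n$. We have
$$
\begin{aligned}
\lambda_n\big(g(\theta,u)-g(\theta,y)\big)&\ge\langle\nabla f(\theta)-\nabla f(y),u-y\rangle=D(u,y)+D(y,\theta)-D(u,\theta),\\
\lambda_n\big(g(y,w)-g(y,u)\big)&\ge\langle\nabla f(\theta)-\nabla f(u),w-u\rangle=D(w,u)+D(u,\theta)-D(w,\theta).
\end{aligned}
$$
The first inequality holds because $\omega$ is a subgradient and $u\in\Gamma$. The second is the optimality condition for $u$, tested at $w\in C\subset\Gamma$. The equalities are (2.2). Adding the two lines yields
$$e-\lambda_n\kappa-\lambda_ng(y,w)\le D(w,\theta)-D(w,u).$$
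Since $\lambda_{n+1}\kappa\le\mu e$ and $\lambda_n/\lambda_{n+1}\to1$, we have $\lambda_n\kappa\le\frac{1+\mu}2e$ for large $n$. As $e\ge D(y,\theta)$, (3.2) follows. □

**Theorem 3.4.** *Let $X$, $C$ and $f$ be as above, and let each $g_i$ satisfy (P1)–(P4). Let each $S_j$ be $(k_j,0)$-Bregman demigeneralized, with $k_j\le0$ and $I-S_j$ demiclosed at zero. Let each $B_s$ be Bregman inverse strongly monotone and each $M_s$ maximal monotone. Assume $\Omega\ne\emptyset$, (S1)–(S4) and (R). Then the sequence $\{x_n\}$ of (3.1) converges strongly to the unique minimizer of $D(\cdot,v)$ on $\Omega$.*

*Proof.* By demiclosedness and (P3), $\Omega$ is weakly sequentially closed. The function $D(\cdot,v)$ is coercive and weakly lower semicontinuous, so it has a minimizer $q$ on $\Omega$. We show that $x_n\to q$, which also proves uniqueness. Put $a_n=D(q,x_n)$. Throughout, $n$ is so large that (3.2) holds and $\sigma_n,\alpha_n\le1$.

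**Step 1: A recursion for $a_n$.** Let $(p_{n,k})_k$ be the finite list
$$\theta_n,\quad\bar u_n,\quad S_1\bar u_n,\dots,S_m\bar u_n,\quad R_1z_n,\dots,R_{\overline N}z_n .$$
By (P1), $g_i(y_n^i,q)\le0$, so (3.2) gives $D(q,\bar u_n)\le D(q,\theta_n)$. By (2.2) and (1.2),
$$D(q,S_j\bar u_n)\le D(q,\bar u_n)+k_jD(\bar u_n,S_j\bar u_n)\le D(q,\theta_n).$$
Condition (R) and Lemma 2.1 then give $D(q,R_sz_n)\le D(q,z_n)\le D(q,\theta_n)$. Applying Lemma 2.1 to $\theta_n$ as well, we have
$$D(q,p_{n,k})\le D(q,\theta_n)\le(1-\sigma_n)a_n+\sigma_na_{n-1}\quad\text{for every }k.\tag{3.3}$$

The last three lines of (3.1) combine into
$$\nabla f(x_{n+1})=\mu_n\nabla f(v)+\sum_kt_{n,k}\nabla f(p_{n,k}),\qquad\sum_kt_{n,k}=1-\mu_n .$$
Each $t_{n,k}$ is $1-\mu_n$ times one of $\gamma_n$, $\beta_n+\eta_n\alpha_n$, $\eta_n(1-\alpha_n)/m$, $\delta_{n,s}$. By (S1)–(S3), there is $\tau>0$ with $t_{n,k}\ge\tau$ for all $k$ and all large $n$. Set
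$$\Delta_n=\sum_kD(x_{n+1},p_{n,k}),\qquad b_n=D(q,v)-D(x_{n+1},v)-\frac{\tau\Delta_n}{\mu_n}.$$
The identity of Lemma 2.1 for $x_{n+1}$, with $w=q$, and (3.3) give
$$a_{n+1}\le(1-\mu_n)\big((1-\sigma_n)a_n+\sigma_na_{n-1}\big)+\mu_nb_n.\tag{3.4}$$
In particular $a_{n+1}\le\max\{a_n,a_{n-1},D(q,v)\}$, so $K:=\sup a_n<\infty$. By Lemma 2.2(i), the sequences $\{x_n\}$, $\{z_n\}$ and $\{p_{n,k}\}$ are bounded.

**Step 2: $\limsup b_n\le0$.** Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Refine it so that $x_{n+1}\rightharpoonup p$, and take all limits in this step along it. The definition of $b_n$ gives
$$D(p,v)\le\liminf D(x_{n+1},v)\le D(q,v)-\varepsilon,\qquad \tau\Delta_n\le\mu_nD(q,v)\to0 .$$
It suffices to show $p\in\Omega$, since the first inequality then contradicts the choice of $q$.

Lemma 2.1 gives $D(x_{n+1},z_n)\le\Delta_n$. By Lemma 2.2(ii), $z_n$ and every $p_{n,k}$ therefore differ from $x_{n+1}$ by sequences tending to $0$ in norm. Thus $\theta_n,\bar u_n,z_n\rightharpoonup p$, while $\bar u_n-S_j\bar u_n\to0$ and $z_n-R_sz_n\to0$. By demiclosedness, $p$ is fixed by every $S_j$ and every $R_s$.

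Also $\bar u_n-\theta_n\to0$, so $D(u_n^i,\theta_n)\le D(\bar u_n,\theta_n)\to0$ for each $i$. By Lemma 2.2(ii), the right side of (3.2) tends to $0$ for every $w\in C$. Taking $w=q$ gives $D(y_n^i,\theta_n)\to0$, whence $y_n^i\rightharpoonup p$ and $p\in C$. For arbitrary $w\in C$, (P3), (3.2) and Lemma 3.2 give
$$g_i(p,w)\ge\limsup g_i(y_n^i,w)\ge0 .$$
Hence $p\in\Omega$.

**Step 3: $x_n\to q$.** Let $\varepsilon>0$. By Step 2 and (S4), $b_n+K\sigma_n/\mu_n\le\varepsilon$ for all large $n$. For these $n$, (3.4) gives
$$a_{n+1}-\varepsilon\le(1-\mu_n)(a_n-\varepsilon).$$
Since $\prod(1-\mu_n)=0$ by (S1), iterating yields $\limsup a_n\le\varepsilon$. Thus $a_n\to0$, and $x_n\to q$ by Lemma 2.2(ii). □

We next give cases in which (R) need not be assumed. Part (a) below adapts the arguments of Reich [14] for compositions and of Reich and Sabach [16] for Bregman firmly nonexpansive maps.

**Proposition 3.5.** *Let $B$ satisfy (1.1), let $M$ be maximal monotone, and put $R=\mathrm{Res}^f_{\lambda M}\circ B^f$.*

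(a) *Suppose that $x\mapsto Bx-B\hat q$ satisfies (1.1) for some $\hat q\in F(R)$. Then $D(q,Rx)\le D(q,x)$ for all $q\in F(R)$ and $x\in X$, and $I-R$ is demiclosed at zero.*

(b) *If $\dim X<\infty$ or $B$ is monotone, then $I-R$ is demiclosed at zero.*

*Proof.* Let $U$ be either $T=B^f$ or $J=\mathrm{Res}^f_{\lambda M}$. By (1.1), or by the monotonicity of $M$,
$$\langle\nabla f(Ux)-\nabla f(Uy),Ux-Uy\rangle\le\langle\nabla f(x)-\nabla f(y),Ux-Uy\rangle.\tag{3.5}$$

(a) If $x_n\rightharpoonup p$ and $x_n-Ux_n\to0$, then (3.5) at $(x_n,p)$ gives $\langle\nabla f(p)-\nabla f(Up),p-Up\rangle\le0$ in the limit, so $Up=p$. Thus $I-T$ and $I-J$ are demiclosed at zero. For $q\in F(U)$, (3.5) and (2.2) give $D(q,Ux)+D(Ux,x)\le D(q,x)$.

Replacing $(B,\lambda M)$ by $(B-B\hat q,\lambda M+B\hat q)$ does not change $R$. So we may assume $B\hat q=0$, and then $\hat q\in G:=F(T)\cap F(J)$. The last inequality, applied to $J$ and then to $T$, gives
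$$D(q,Rx)+D(Tx,x)\le D(q,x)\qquad(q\in G).\tag{3.6}$$
Let $x_n\rightharpoonup p$ and $x_n-Rx_n\to0$. By (3.6) at $\hat q$ and Lemma 2.2(ii), $Tx_n-x_n\to0$. Hence $JTx_n-Tx_n\to0$ too, and $p\in G\subset F(R)$. Constant sequences show that $F(R)=G$, so (3.6) holds on all of $F(R)$.

(b) By (3.5), $D(Ux,Uy)\le\|\nabla f(x)-\nabla f(y)\|\,\|Ux-Uy\|$. With $y$ fixed, strong coercivity shows that $U$ is bounded on bounded sets. By Lemma 2.2(ii), $T$, $J$ and $B=\nabla f-\nabla f\circ T$ are then uniformly continuous on bounded sets. In particular $R$ is continuous, which settles the case $\dim X<\infty$.

Now let $B$ be monotone. In a reflexive space, the sum of a maximal monotone operator and an everywhere defined continuous monotone operator is maximal monotone [17]. If $x_n\rightharpoonup p$ and $y_n=Rx_n$ satisfies $x_n-y_n\to0$, then
$$(B+\lambda M)y_n\ni\nabla f(x_n)-\nabla f(y_n)+By_n-Bx_n\to0 .$$
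Since $y_n\rightharpoonup p$, maximal monotonicity gives $0\in(B+\lambda M)p$, that is, $Rp=p$. □

**Corollary 3.6.** *Condition (R) may be omitted from Theorem 3.4 in each of the following cases:*

(i) *$X$ is a Hilbert space and $f$ is a positive multiple of $\|\cdot\|^2$;*

(ii) *$B_s^{-1}(0)\cap M_s^{-1}(0)\ne\emptyset$ for each $s$.*

*Proof.* Apply Proposition 3.5(a). In (i), $\nabla f^*$ is linear, so subtracting a constant from $B_s$ preserves (1.1). In (ii), take $\hat q$ to be a common zero. □

**Remark 3.7.** In Theorem 3.4, (S4) can be relaxed to $0\le\sigma_n\le\sigma<1$ for large $n$. Only Step 3 changes. Put $d_n=\max\{a_n-\varepsilon,0\}$ and $h_n=\max\{d_n,(1-\sigma)d_n+\sigma d_{n-1}\}$. Once $b_n\le\varepsilon$, (3.4) gives $d_{n+1}\le(1-\mu_n)h_n$. Hence $h_{n+1}\le(1-(1-\sigma)\mu_n)h_n$, so $h_n\to0$ and $\limsup a_n\le\varepsilon$.

## 4. Application of Theorem 3.4 to Variational Inequality Problems

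For $A_i:X\to X^*$, take $g_i(x,y)=\langle A_ix,y-x\rangle$. Then $EP(g_i,C)$ is the solution set $VI(A_i,C)$ of the variational inequality for $A_i$. Write $P_Q^fx$ for the minimizer of $D(\cdot,x)$ on a nonempty closed convex set $Q$. In (3.1) we now have $\omega_n^i=A_i\theta_n$ and
$$y_n^i=P_C^f\nabla f^*\big(\nabla f(\theta_n)-\lambda_nA_i\theta_n\big),\qquad u_n^i=P_{\Gamma_{n,i}}^f\nabla f^*\big(\nabla f(\theta_n)-\lambda_nA_iy_n^i\big).\tag{4.1}$$
This gives the corrected form of [1, Theorem 4.1].

**Theorem 4.1.** *Suppose that the bifunctions $\langle A_ix,y-x\rangle$ satisfy (P1)–(P3), and that the other hypotheses of Theorem 3.4, including (S3) and (R), hold. Then (3.1), with the steps (4.1), converges strongly to the minimizer of $D(\cdot,v)$ on $\bigcap_sF(R_s)\cap\bigcap_jF(S_j)\cap\bigcap_iVI(A_i,C)$.*

*Proof.* Each $g_i(x,\cdot)$ is continuous and affine, so (P4) holds and Theorem 3.4 applies. □

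**Remark 4.2.** The proof of Theorem 3.4 removes three parts of the earlier arguments.

(i) In [1], the average $r_n$ is estimated three times with a gauge of uniform convexity of $f^*$. The maps $S_j$ are treated separately, and the anchor step needs a further inequality for an auxiliary function $V_f$. In [2], too, averaging and anchoring require different tools. Here one application of Lemma 2.1 to $x_{n+1}$ does all of this.

(ii) The anchor enters (3.4) through $D(q,v)-D(x_{n+1},v)$, so only the minimality of $q$ is used. We need neither the convexity of the three kinds of solution sets nor the variational characterization of the projection.

(iii) Keeping $\Delta_n/\mu_n$ inside $b_n$ gives $\limsup b_n\le0$ for the whole sequence. The case distinction of [1, 2, 12, 18] is then unnecessary. Dividing a residual by the anchor weight is a device already used in Hilbert space work on split feasibility and fixed point problems, and we do not claim it as new. Step 3 is the elementary argument behind Xu's lemma [19].

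## 5. Numerical Examples

The two examples are computed exactly. In both, $C=X$, $N=m=\overline N=1$, $g_1=0$, $S_1=0$, $\lambda=1$, $x_0=x_1=v$, and
$$\sigma_n=0,\qquad\mu_n=\frac1{n+1},\qquad\beta_n=\gamma_n=\eta_n=\delta_{n,1}=\frac14 .$$
Thus Remark 3.1(i) and (ii) play no role, and $\bar u_n=y_n^1=\theta_n=x_n$.

In both, $f$ is positively homogeneous of degree two, so $\langle\nabla f(x),x\rangle=2f(x)=2D(x,0)$. Hence $S_1$ satisfies (1.2) with $k_1=-1$. Moreover $I-S_1$ is demiclosed at zero and $F(S_1)=\{0\}$. The condition on $\alpha_n$ printed in [1] becomes $0<a\le\alpha_n\le2$.

**Example 5.1** (The bound $\limsup\alpha_n<1$ cannot be deleted). Let $X=\mathbb R$, $f(x)=x^2/2$, $B_1=M_1=0$, $\alpha_n=1$ and $v=1$. Then $R_1=I$, so (R) holds, as do all hypotheses of [1, Theorem 3.4]. But $x_n=1$ for all $n$, whereas $\Omega=\{0\}$.

**Example 5.2** (Condition (R) cannot be deleted). Let $X=\mathbb R^2$ and
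$$f(\xi,\zeta)=\tfrac12\big(\xi^2+\zeta^2+\max\{\zeta-\xi,0\}^2\big),\qquad
\nabla f(\xi,\zeta)=\begin{cases}(\xi,\zeta),&\zeta\le\xi,\\(2\xi-\zeta,\,2\zeta-\xi),&\zeta\ge\xi.\end{cases}$$
This function is strongly convex with Lipschitz gradient, so it meets the assumptions of Section 2.

Let $L$ be the line $3\zeta-\xi=42$, which has direction $(3,1)$, and let $T=P_L^f$. Thus $Tx$ is the unique point of $L$ for which $\nabla f(x)-\nabla f(Tx)$ is orthogonal to $(3,1)$. Put $B_1=\nabla f-\nabla f\circ T$. Then $B_1^f=T$ and $\langle B_1x-B_1y,Tx-Ty\rangle=0$, so $B_1$ satisfies (1.1).

Let $M_1$ be the subdifferential of the function equal to $-9\xi$ on the axis $\zeta=0$ and to $+\infty$ elsewhere. It is maximal monotone, with
$$M_1(\xi,0)=\{-9\}\times\mathbb R,\qquad \mathrm{Res}^f_{M_1}x=\big(\partial_\xi f(x)+9,\,0\big).$$
Substitution verifies the following values.

| $x$ | $Tx$ | $\nabla f(Tx)$ | $R_1x$ |
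|---|---|---|---|
| $(0,0)$ | $(3,15)$ | $(-9,27)$ | $(0,0)$ |
| $(28,0)$ | $(21,21)$ | $(21,21)$ | $(30,0)$ |

The first row shows that $\Omega=\{(0,0)\}$. Take $\alpha_n=28/29$ and $v=(29,0)$. If $x_n=v$, then $z_n=(28,0)$ and
$$r_n=\tfrac14(29+29+28+30,\ 0)=v,$$
so $x_{n+1}=v$. All hypotheses of [1, Theorem 3.4] hold, and so does our (S3), yet $x_n=v\notin\Omega$ for every $n$.

Here $0\in(B_1+M_1)(0)$, while $D(0,R_1z_n)=450>392=D(0,z_n)$. So the inequality stated as Lemma 2.7 in [1] also fails.

## 6. Conclusion

The convergence theorem of [1] is false as printed. With the conventions of Remark 3.1, it holds once $\limsup\alpha_n<1$ and (R) are assumed, and it then follows from one identity for Bregman means and one subsequence argument. Condition (R) is automatic in the two settings of Corollary 3.6. Its demiclosedness part is also automatic in finite dimensions and for monotone $B_s$. We have not determined whether that part can be dropped in general.

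## References

1. B. Ali and A.A. Alasan, *Modified inertial subgradient extragradient-type algorithm for zeros and fixed point problems in Banach spaces*, Sahand Commun. Math. Anal., 24 (2027), pp. 45-82.
2. K. Aoyama, Y. Kimura and F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, arXiv:1202.1628, (2012).
3. H.H. Bauschke, J.M. Borwein and P.L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*, Commun. Contemp. Math., 3 (2001), pp. 615-647.
4. H.H. Bauschke, J.M. Borwein and P.L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim., 42 (2003), pp. 596-636.
5. A.T. Bokodisa, L.O. Jolaoso and M. Aphane, *Halpern-subgradient extragradient method for solving equilibrium and common fixed point problems in reflexive Banach spaces*, Mathematics, 9 (2021).
6. M.N. Bùi and P.L. Combettes, *Bregman forward-backward operator splitting*, arXiv:1908.03878, (2019).
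7. D. Butnariu and A.N. Iusem, *Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization*, Kluwer, Dordrecht, (2000).
8. Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., 148 (2011), pp. 318-335.
9. G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3 (1993), pp. 538-543.
10. B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73 (1967), pp. 957-961.
11. D.V. Hieu, *Halpern subgradient extragradient method extended to equilibrium problems*, RACSAM, 111 (2017), pp. 823-840.
12. P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., 16 (2008), pp. 899-912.
13. D. Pfau, *A generalized bias-variance decomposition for Bregman divergences*, arXiv:2511.08789, (2025).
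14. S. Reich, *A weak convergence theorem for the alternating method with Bregman distances*, in Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, (1996), pp. 313-318.
15. S. Reich and S. Sabach, *A strong convergence theorem for a proximal-type algorithm in reflexive Banach spaces*, J. Nonlinear Convex Anal., 10 (2009), pp. 471-485.
16. S. Reich and S. Sabach, *Existence and approximation of fixed points of Bregman firmly nonexpansive mappings in reflexive Banach spaces*, in Fixed-Point Algorithms for Inverse Problems in Science and Engineering, Springer, New York, (2011), pp. 301-316.
17. R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., 149 (1970), pp. 75-88.
18. S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., 75 (2012), pp. 742-750.
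19. H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., 66 (2002), pp. 240-256.
20. J. Yang and H. Liu, *The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space*, Optim. Lett., 14 (2020), pp. 1803-1816.
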